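# Entropy of Random Neural Networks from a Single Layer: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Joudaki, Daneshmand and Bach state that hidden representations in random networks with batch normalization have nearly maximal differential entropy, provided that the layers contract in total variation. We prove this theorem with one Gaussian integral, one expectation, and the fact that conditioning reduces entropy. Our error term is smaller than the original one and involves neither the depth nor the batch size. The proof also reveals a limitation of the theorem: global contraction never holds for a non-degenerate network with at least two samples. The same argument therefore comes with a local version, whose hypothesis is satisfiable.

## 1 Introduction

How much randomness do the representations of a deep network retain at initialization? For networks with batch normalization, [1] gives a variational answer. If each layer contracts distributions in total variation, then the entropy per coordinate is close to its maximum, up to a constant set by the activation.

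The argument in [1] passes through a Gaussian approximation of the whole representation matrix. It builds an almost invariant Gaussian law from a coupling, the matrix Bernstein inequality [12], and the total variation estimates of [6]. It compares this law to the invariant one using Banach's fixed point theorem. It then converts total variation back into a tail bound for Gram matrices and integrates the tail. The later work [2] follows the same scheme to study the spectra of Gram matrices. We know of no other proof of the entropy bound.

We show that none of these steps is needed.

**Theorem 1 (Informal).** *Consider a multi-layer perceptron with Gaussian weights, batch normalization, and a sub-linear activation. If its layers are $\alpha$-contracting in total variation, then at every positive depth the normalized entropy satisfies*

$$\text{Entropy}_{\text{depth}}\ \ge\ \text{Entropy}_{\max}-\log(1/\lambda)-2\sqrt{\frac{\alpha}{(1-\alpha)\,\text{width}}},$$

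*where $\lambda$ is the smallest eigenvalue of a stationary covariance. One may also take $\lambda=1$ for odd activations and $\lambda=\frac12$ for ReLU.*

The idea is that the width amplifies differences in variance. Two centered Gaussian vectors with $d$ i.i.d. coordinates overlap substantially only if their variances agree up to a factor $1+O(d^{-1/2})$. Contraction forces such an overlap, so any two Gram matrices dominate each other up to this factor. The stationary covariance is an average of Gram matrices, so it is dominated as well. This gives the entropy bound.

The ingredients are classical. Testing contraction on point masses goes back to Dobrushin [7]. The bound on the overlap uses Bhattacharyya's affinity [3], in the manner of [8]. The Gaussian reference matrix and the final conditioning step already appear in [1]. What we add is the comparison of Gram matrices followed by averaging, which replaces the Gaussian approximation.

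Theorem 1 has the hypothesis of [1], and that hypothesis is far more restrictive than it appears. In Section 4 we show that, read literally, it makes the theorem vacuous for batches of two or more samples. We also show that the theorem becomes false if contraction is required only along the trajectory of the chain. Our proof does not exploit the vacuity. It applies to any set of states on which contraction holds, and we exhibit such sets.

## 2 Contractive representations

### 2.1 Notations

The batch size is $n$, and the width is $d\ge2$. Logarithms are natural. For symmetric matrices, $M\preceq M'$ means that $v^\top Mv\le v^\top M'v$ for all $v$. The total variation distance is $d_{tv}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. For laws with densities $p$ and $q$, it equals $1-\int\min(p,q)$.

A random matrix $H\in\mathbb R^{d\times n}$ with density $f$ has normalized entropy

$$\overline{\mathcal H}(H)=-\frac1{nd}\int f\log f .$$

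A law without a density has entropy $-\infty$. As in [1], the benchmark is

$$\overline{\mathcal H}_{\max}=\tfrac12\log(2\pi e),$$

the largest normalized entropy under the constraint $\mathbb E\|H\|_F^2\le nd$. We use two textbook facts [4, Chapter 8]. Conditioning does not increase entropy. A matrix with i.i.d. rows from $\mathcal N(0,C)$ has normalized entropy $\overline{\mathcal H}_{\max}+\frac1{2n}\log\det C$.

### 2.2 The chain of hidden representations

For $v\in\mathbb R^n$ with mean $\bar v$, batch normalization $N$ is one of

$$N_1(v)=\sqrt n\,\frac{v}{\|v\|},\qquad N_2(v)=N_1(v-\bar v\mathbf 1),$$

with $N_1(0)=0$. The activation $F$ is measurable, acts entrywise, and is sub-linear: $|F(x)|\le|x|$. Thus $\phi=F\circ N$ satisfies $\|\phi(v)\|^2\le n$. Applying $\phi$ to each row of $X\in\mathbb R^{d\times n}$, define

$$A(X)=\frac{1}{\sqrt d}\,\phi(X),\qquad C(X)=A(X)^\top A(X).$$

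The hidden representations are

$$H_{\ell+1}=W_\ell\,A(H_\ell),$$

where the matrices $W_\ell\in\mathbb R^{d\times d}$ have i.i.d. standard Gaussian entries, independent of each other and of the input $H_0$. Let $P$ be the kernel of this Markov chain, and let $P_X$ be the law of $H_{\ell+1}$ given $H_\ell=X$. Under $P_X$, the rows are i.i.d. $\mathcal N(0,C(X))$.

### 2.3 Contraction in total variation

The following is Assumption 1 of [1].

**Assumption 1 (Contraction).** *There is $\alpha\in(0,1)$ such that $d_{tv}(\mu P,\nu P)\le\alpha\,d_{tv}(\mu,\nu)$ for all laws $\mu,\nu$.*

Taking point masses at $X$ and $Y$ gives the only consequence that we use:

$$d_{tv}(P_X,P_Y)\le\alpha. \tag{1}$$

## 3 The entropy bound

### 3.1 Stationary moments

**Definition 1 ([1]).** A covariance $C_*\in\mathbb R^{n\times n}$ is *$\beta$-stationary* if $\operatorname{tr}C_*=\beta n$ and $\mathbb E[\phi(w)\phi(w)^\top]=C_*$ for $w\sim\mathcal N(0,C_*)$.

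Let $G\in\mathbb R^{d\times n}$ have i.i.d. rows from $\mathcal N(0,C_*)$. Stationarity says that

$$\mathbb E\,C(G)=C_*. \tag{2}$$

Let $\lambda_1$ be the smallest eigenvalue of $C_*$. Since $\|\phi\|^2\le n$, we have $\lambda_1\le\beta\le1$. We assume $\lambda_1>0$ throughout, because the entropy bound asserts nothing otherwise.

The next proposition is needed only to specialize the theorem. Such symmetric fixed points were studied in [13] and [1]. Appendix A gives a direct proof.

**Proposition 2 (Odd and ReLU activations).** *Let $g\sim\mathcal N(0,I_n)$ and $C_*=\mathbb E[\phi(g)\phi(g)^\top]$.*

*(a) If $\phi=F\circ N_1$ with $F$ odd and $C_*\neq0$, then $C_*=\beta I_n$ for some $\beta>0$, and $C_*$ is $\beta$-stationary.*

*(b) If $\phi=\mathrm{ReLU}\circ N_2$ and $n\ge2$, then $C_*$ is $\frac12$-stationary and $\lambda_1\ge\frac14$.*

### 3.2 Near-maximal entropy at every depth

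**Theorem 3 (Restated Theorem 1).** *Suppose that Assumption 1 holds and that $C_*$ is $\beta$-stationary. Put*

$$\delta=2\sqrt{\frac{\alpha}{(1-\alpha)d}} .$$

*Then, for every input law and every $\ell\ge0$,*

$$\overline{\mathcal H}(H_{\ell+1})\ \ge\ \overline{\mathcal H}_{\max}+\frac1{2n}\log\det C_*-\delta. \tag{3}$$

*In particular,*

$$\overline{\mathcal H}(H_{\ell+1}/\beta)\ \ge\ \overline{\mathcal H}_{\max}-\log(1/\lambda_1)-3\left(\alpha^\ell+\frac{n^3\log d}{\lambda_1^2(1-\alpha)d}\right)^{1/2}. \tag{4}$$

Inequality (4) is Theorem 7 of [1], the formal version of its main theorem, with an explicit constant. The proof is in Section 5.1.

Division by $\beta$ adds $\log(1/\beta)$ to the normalized entropy. Hence (3) and Proposition 2 give the two special cases of [1] in a stronger form.

- **Odd activations.** $\overline{\mathcal H}(H_{\ell+1}/\beta)\ge\overline{\mathcal H}_{\max}+\frac12\log(1/\beta)-\delta\ge\overline{\mathcal H}_{\max}-\delta$.
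- **ReLU.** $\overline{\mathcal H}(2H_{\ell+1})\ge\overline{\mathcal H}_{\max}+\frac12\log\frac14+\log2-\delta=\overline{\mathcal H}_{\max}-\delta$.

We divide by $\beta$ to match [1]. The scaling that gives the stationary covariance unit average variance is division by $\sqrt\beta$. With that scaling, the gap to $\overline{\mathcal H}_{\max}$ is at most $\delta$ for odd activations and at most $\frac12\log2+\delta$ for ReLU.

## 4 The scope of the contraction assumption

This section is not needed for Theorem 3. Following [11], call a Borel set $S\subseteq\mathbb R^{d\times n}$ *pseudo-small with constant $\alpha<1$* if (1) holds for all $X,Y\in S$. Our argument works on any such set.

**Proposition 4 (Local version).** *Let $C_*$ be $\beta$-stationary and let $0\le\eta<\lambda_1/n$.*

*(a) Suppose that $S$ is pseudo-small with constant $\alpha$, that $\mathbb P(G\notin S)\le\eta$, and that $\mathbb P(H_\ell\in S)>0$. Given the event $\{H_\ell\in S\}$, the normalized entropy of $H_{\ell+1}$ is at least*

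$$\overline{\mathcal H}_{\max}+\frac1{2n}\log\det(C_*-n\eta I_n)-\delta .$$

*(b) If $\eta>0$ and $d\ge4n^2/(\eta\lambda_1^2)$, there is a pseudo-small set $S$ with $\mathbb P(G\notin S)\le\eta$ whose constant $\alpha$ does not depend on $d$.*

The case $\eta=0$ shows that Theorem 3 remains valid if one removes from the state space a set that is null for both $G$ and $H_\ell$. The next proposition explains why a local statement is the useful one.

**Proposition 5 (Two obstructions).**

*(a) Suppose that $n\ge2$ and that a stationary $C_*$ with $\lambda_1>0$ exists. Then Assumption 1 fails. If $F$ is continuous, no set $S$ with $\mathbb P(G\in S)=1$ is pseudo-small.*

*(b) Let $n=2$, $\phi=\mathrm{ReLU}\circ N_2$, $C_*=\frac12I_2$ and $H_0=G$. Then $H_1,H_2,\dots$ share one invariant law $\pi$, and $\pi$ has entropy $-\infty$.*

Part (a) rules out the global Doeblin condition conjectured in [1]. For continuous activations, it does so even on full-rank matrices. It is related to the observation in [10] that linear networks with batch normalization cannot raise the rank of a degenerate input.

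In part (b), the inequality $d_{tv}(H_{\ell+1},\pi)\le\alpha\,d_{tv}(H_\ell,\pi)$ holds for every $\ell$ and every $\alpha$, yet the entropy bound fails. So Assumption 1 cannot be weakened to contraction towards $\pi$ along the chain and from $G$. These are the only instances of contraction used in Section 6.1 of [1], so the argument there has a gap. One faulty step is in its Section 6.3. The deficit of conditional entropy equals $-\frac d2\,\mathbb E\log\det(C_*^{-1}C(H_\ell))$, but it is estimated there with the opposite sign.

Proposition 4 does apply to this example at every depth. The set constructed for Proposition 4(b) is defined through $C(X)$ alone, and here $C(H_\ell)$ has the law of $C(G)$. Hence the conditioning event has probability at least $1-\eta$.

## 5 Proofs

### 5.1 Proof of Theorem 3

**Step 1: any two Gram matrices are comparable.** Fix states $X,Y$ and a vector $v\in\mathbb R^n$. Put $s=\|A(X)v\|$ and $t=\|A(Y)v\|$. We claim that $t\le e^{\delta}s$.

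The map $H\mapsto Hv$ sends $P_X$ to $\mathcal N(0,s^2I_d)$ and $P_Y$ to $\mathcal N(0,t^2I_d)$. A map cannot increase total variation, so by (1) these two laws are within distance $\alpha<1$. In particular, if one of $s,t$ is zero then so is the other, and the claim holds. Otherwise, let $p,q$ be the two densities and let $u=\log(t/s)$. Then

$$1-\alpha\ \le\ \int\min(p,q)\ \le\ \int\sqrt{pq}\ =\ \left(\frac{2st}{s^2+t^2}\right)^{d/2}=\ (\cosh u)^{-d/2}\ \le\ \frac1{1+du^2/4}.$$

The first equality is a Gaussian integral. The last step uses $\cosh u\ge1+u^2/2$ and Bernoulli's inequality with exponent $d/2\ge1$. Rearranging gives $u^2\le\delta^2$, which proves the claim. Since $v$ is arbitrary,

$$C(Y)\preceq e^{2\delta}\,C(X). \tag{5}$$

**Step 2: average.** Set $Y=G$ in (5) and take expectations. By (2),

$$C_*\preceq e^{2\delta}\,C(X)\qquad\text{for every }X. \tag{6}$$

**Step 3: condition.** Given $H_\ell$, the rows of $H_{\ell+1}$ are i.i.d. $\mathcal N(0,C(H_\ell))$, and $e^{-2\delta}C_*\preceq C(H_\ell)\preceq nI_n$. So $H_{\ell+1}$ has a bounded density and finite second moments, and its entropy is finite. Since conditioning does not increase entropy,

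$$\overline{\mathcal H}(H_{\ell+1})\ \ge\ \overline{\mathcal H}_{\max}+\frac1{2n}\,\mathbb E\log\det C(H_\ell)\ \ge\ \overline{\mathcal H}_{\max}+\frac1{2n}\log\det C_*-\delta .$$

This is (3). To get (4), note that division by $\beta\le1$ does not decrease entropy. Moreover, since $\lambda_1\le1$ and $9\log 2>4$,

$$\frac1{2n}\log\det C_*\ge\log\lambda_1,\qquad \delta^2\le\frac{9n^3\log d}{\lambda_1^2(1-\alpha)d}. \qquad\blacksquare$$

### 5.2 Proof of Proposition 4(a)

Step 1 gives (5) for $X,Y\in S$. Since $C(G)\preceq nI_n$, averaging over the event $\{G\in S\}$ gives

$$C_*-n\eta I_n\ \preceq\ \mathbb E\big[C(G)\,\mathbf 1_{G\in S}\big]\ \preceq\ e^{2\delta}C(X)\qquad\text{for every }X\in S. \tag{7}$$

Now apply Step 3 to the law of $H_\ell$ conditioned on $S$. $\blacksquare$

The remaining claims of Section 4 are proved in Appendix B.

## 6 Discussion

Under contraction in total variation, the entropy bound is a statement about one layer. It requires no invariant distribution, concentration inequality or Gaussian approximation. We make no claim about the Gaussian approximation of [1] itself.

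The absence of depth from (3) shows that Assumption 1 is too strong to describe a gradual gain of entropy. Proposition 4 isolates the part of the problem that does involve depth: showing that a chain started from a poorly conditioned input lies in a pseudo-small set with high probability after enough layers. We do not prove this. For linear activations, Lyapunov functions for related questions are given in [5], under a lower bound on singular values, and in [10], for orthogonal weights. Finding one for non-linear activations is the natural next step.

## Appendix

### A Stationary moments

**Proof of Proposition 2.** (a) The law of $\phi(g)$ is invariant under permutations and sign changes of the coordinates, so $C_*=\beta I_n$ with $\beta>0$. Stationarity follows from $\phi(\sqrt\beta\,g)=\phi(g)$.

(b) The vector $z=N_2(g)$ is exchangeable and symmetric, with $\|z\|^2=n$ and $\sum_iz_i=0$. Thus $\mathbb Ez_1^2=1$ and $\mathbb Ez_1z_2=-1/(n-1)$. Also, $C_*=aI_n+b\mathbf 1\mathbf 1^\top$ with $b\ge0$ and $a+b=\frac12$. Take $v=e_1-e_2$. Since $z=\phi(g)-\phi(-g)$,

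$$2\le\mathbb E(v^\top z)^2\le4\,v^\top C_*v=8a .$$

Hence $\lambda_1=a\ge\frac14$. Finally, let $\xi$ be a standard Gaussian scalar independent of $g$. Then $w=\sqrt a\,g+\sqrt b\,\xi\mathbf 1$ has law $\mathcal N(0,C_*)$ and satisfies $N_2(w)=N_2(g)$. So $C_*$ is stationary. $\blacksquare$

### B Pseudo-small sets and obstructions

**Proof of Proposition 4(b).** Put $r=n/\sqrt{\eta d}\le\lambda_1/2$ and

$$S=\{X:\|C(X)-C_*\|_F\le r\}.$$

The matrix $C(G)$ is an average of $d$ i.i.d. matrices with mean $C_*$ and Frobenius norm at most $n$. So $\mathbb E\|C(G)-C_*\|_F^2\le n^2/d$, and Markov's inequality gives $\mathbb P(G\notin S)\le\eta$.

For $X,Y\in S$, write $C=C(X)$, $C'=C(Y)$ and $D=C'-C$. Then $C,C'\succeq\frac{\lambda_1}2I_n$ and $\|D\|_F\le2r$. The eigenvalues $\kappa_i$ of $C^{-1}C'$ therefore satisfy

$$\sum_i\big(\kappa_i+\kappa_i^{-1}-2\big)=\operatorname{tr}\big(C^{-1}DC'^{-1}D\big)\le\frac{16r^2}{\lambda_1^2}.$$

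Let $p,q$ be the densities of $P_X,P_Y$. After diagonalizing $C$ and $C'$ simultaneously, the Gaussian integral of Step 1 gives

$$\Big(\int\sqrt{pq}\Big)^2=\prod_i\Big(1+\frac{\kappa_i+\kappa_i^{-1}-2}{4}\Big)^{-d/2}\ge e^{-2dr^2/\lambda_1^2}.$$

By Cauchy–Schwarz, as in [9], the left side is at most $\int\min(p,q)\int\max(p,q)\le2\int\min(p,q)$. Thus (1) holds on $S$ with $\alpha=1-\frac12\exp\big(-2n^2/(\eta\lambda_1^2)\big)$. $\blacksquare$

**Proof of Proposition 5.** (a) Let every row of $X$ equal $e_1$. Then $C(X)$ has rank at most one, which is incompatible with (6). So Assumption 1 fails.

Now let $F$ be continuous, and suppose that $S$ is pseudo-small with $\mathbb P(G\in S)=1$. The set $S$ is dense because $G$ has a positive density. Both normalizations are continuous at $e_1$, so (7) with $\eta=0$ extends from $S$ to $X$. This is the same contradiction.

(b) A row $w$ with $w_1\ne w_2$ has $N_2(w)=\pm(1,-1)$. So $\phi(w)$ is $e_1$ or $e_2$, according to the sign of $w_1-w_2$. If the rows of a matrix are i.i.d. centered Gaussian with a diagonal covariance of trace one, these signs are independent and uniform. By induction, for every $\ell\ge0$,

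$$C(H_\ell)=\operatorname{diag}(K_\ell/d,\ 1-K_\ell/d),\qquad K_\ell\sim\mathrm{Binomial}(d,\tfrac12).$$

Hence the law $\pi$ of $H_{\ell+1}$ does not depend on $\ell$, and it is invariant. With probability $2^{1-d}$ we have $K_\ell\in\{0,d\}$, and then $H_{\ell+1}$ has a zero column. So $\pi$ gives positive mass to a Lebesgue null set, and its entropy is $-\infty$. $\blacksquare$
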